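# Collision-free changes of dense circular and parallel formations of fixed-wing UAVs with constant speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study formation changes of fixed-wing UAVs that share one altitude. The aircraft are unit-speed unicycles with minimum turning radius $\rho$, fly in still air, and must stay at least $d$ apart. Consider two labeled formations in a disc of radius $L$, each either parallel or flying in a common sense on concentric circles, and each collision-free when left alone. We prove that, in open airspace, they are joined by a collision-free maneuver of duration $O(L+\rho)$. The constant depends neither on the number of aircraft nor on $d$, and no spare separation is needed. The worst-case time for changing the shape of a parallel formation of diameter $L$ is $\Theta(L+\rho^{2/3}L^{1/3})$, which two aircraft already need for exchanging places when collisions are ignored. These maneuvers are planned centrally. For a single circle of radius $r$ we also give a protocol that reorders the team between the radii $r$ and $R$, provided that $d\le R-r<r$ and $\rho\le R/2$. It uses a common clock and remains collision-free under any loss of messages. The width $d$ cannot be reduced.

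## I. INTRODUCTION

Teams of fixed-wing Unmanned Aerial Vehicles (UAVs) suit long missions, during which the team often has to change its formation. Since each aircraft should hold its cruise speed, the change must be made by steering alone. The relative equilibria of such vehicles are the parallel and the circular formations [2], and steering laws that stabilize them are well known [3].

Garcia de Marina, Sun, Bronz and Hattenberger [1] proposed to control a circular formation by assigning a different radius to each aircraft. Their law keeps the team in a designated area even if the links fail. It does not keep the aircraft apart, and in their experiment each aircraft had its own altitude. The recent extension to ellipses and unequal speeds [4] also relies on vertical separation for its rendezvous. A confined airspace offers few altitudes, so a large team has to maneuver in a plane. We ask whether a crowded team can do so, and how long it takes.

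Collision avoidance for constant-speed swarms around a closed path is treated in [5], without a prescribed formation. The closest work on our problem is by Feurgard *et al.* [6], who plan collision-free transitions between formations for the model used here. Their planner has been tested with up to twenty aircraft, and it is not guaranteed to find a solution.

Much more is known for robots that can stop and change direction at once. Demaine *et al.* [7] move such robots to a grid and sort them by exchanges of neighbors; see also [8]. For aircraft, one exchange of two neighbors flying in trail takes at least $\rho^{2/3}d^{1/3}$, and a dense formation would need of the order of $L/d$ rounds of them. The duration of that approach is therefore unbounded as the team becomes denser.

In this paper we show that density costs at most a constant factor in the worst-case time. We have three results.

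First, the radius modulation of [1] can be made collision-free for a team that starts and ends on one circle (Theorem III.2). Any order can be reached, even on a fully packed circle, within an annulus of the least possible width and safely under any loss of messages. We need a common clock, an outer radius smaller than twice the inner one, and the ability to turn with half the outer radius.

Second, the shape of a parallel formation of diameter $L$ can be changed arbitrarily in time $O(L+\rho^{2/3}L^{1/3})$. Keeping the diameter of the team below $w$ adds a term $\rho L/w$, for any $w$ above a fixed multiple of $L$. All three terms are necessary (Theorem IV.5).

Third, any two parallel or multi-ring formations in a disc of radius $L$ are joined in time $O(L+\rho)$ (Theorem IV.7). The multi-ring formations are precisely the steady states of the scheme in [1] that stay collision-free if its radius commands are frozen.

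The last two results use a central plan and obstacle-free space around the team. To our knowledge, they are the first bounds for dense teams of constant-speed aircraft that do not grow with the number of aircraft in a region of given size.

We take from [7] the idea of spreading the team and sorting it on a grid. We also use three classical tools: the Clos–Beneš factorization of permutations [9], routing by binary digits [10], and rotation by three shears [11]. The main new ingredient is a sorting procedure in which the common heading of the team turns through a bounded total angle.

Section II introduces the model and the formations. Section III treats a single circle, and Section IV treats dense formations. Section V concludes.

## II. PRELIMINARIES

### A. Notation

We write $m(\psi)=(\cos\psi,\sin\psi)$, and $J$ is the counterclockwise rotation by $\pi/2$. The circle of radius $r$ around the origin is $\mathcal C_r$, and $\theta_i$ is the polar angle of the position $p_i$. The chord function $\chi(z)=2|\sin(z/2)|$ satisfies $\chi(z+g)\le\chi(z)+|g|$. The letter $C$ denotes an absolute constant, whose value may change from line to line.

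### B. Fixed-wing aircraft's model

There are $n\ge2$ labeled aircraft with dynamics
$$\dot p_i=v_i=m(\psi_i),\qquad \dot\psi_i=u_i,\qquad |u_i|\le 1/\rho. \tag{1}$$
A set of positions is *safe* if $\|p_i-p_j\|\ge d$ for all $i\ne j$. A motion is safe if its positions are safe at all times. All the controls that we construct are piecewise constant with finitely many switches.

### C. Formations

A *parallel formation* is a safe state in which all headings agree. Its *shape* is the labeled set of positions up to translation. If all aircraft apply the same control, the heading changes and the shape does not.

A *holding pattern* is a state in which all aircraft fly in the same sense on concentric circles of radii at least $\rho$, and remain safe if they keep doing so. Aircraft on different circles eventually lie on a common ray. Hence the condition is that each circle is safe and that distinct radii differ by at least $d$. A *circular formation* is a holding pattern with one circle.

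A parallel formation of size $L$ can contain of the order of $(L/d)^2$ aircraft, and so can a holding pattern when $L\ge2\rho$.

## III. CIRCULAR FORMATIONS

### A. Problem definition

At time $0$ the team is in a counterclockwise circular formation on $\mathcal C_r$. We are given angles $\theta_i^*$ such that the points $r\,m(\theta_i^*)$ are safe. The team has to reach the circular formation on $\mathcal C_r$ with $\theta_i-\theta_j\equiv\theta_i^*-\theta_j^*$ modulo $2\pi$, without leaving the annulus $r\le\|p\|\le R$. Throughout this section,
$$d\le R-r<r,\qquad \rho\le R/2. \tag{2}$$
We write $\Omega=1/r-1/R$.

### B. Transfer between two circles

In the *outward transfer*, an aircraft leaves $\mathcal C_r$ along its tangent and flies straight until $\|p\|^2=rR$. It then turns with $u=2/R$ until it reaches $\mathcal C_R$.

To analyze it, let $\mu=Jp\cdot v=\|p\|^2\dot\theta$. We have $\dot\mu=u\,p\cdot v$. Thus $\mu=r$ on the straight segment and $\mu=\|p\|^2/R$ on the arc, so that
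$$\dot\theta=\max\{r/\|p\|^2,\ 1/R\}. \tag{3}$$
On the arc, $\|p\|$ grows at the rate $(1-\|p\|^2/R^2)^{1/2}$, and the aircraft joins $\mathcal C_R$ tangentially. With $\cos^2\beta=r/R$, the transfer lasts
$$\tau=r\tan\beta+R\beta\le3\sqrt{r(R-r)}.$$
The *inward transfer* is its image under $(t,\theta)\mapsto(-t,-\theta)$. Both transfers satisfy (1) because of (2).

The following lemma shows that two transfers cannot conflict if their end states do not, whatever their timing.

**Lemma III.1.** *Let aircraft $i$ and $j$ fly on $\mathcal C_r$, begin outward transfers at arbitrary times, and then stay on $\mathcal C_R$. Let $z^-$ and $z^+$ be the values of $\theta_i-\theta_j$ before and after both transfers. Then, at all times,*
$$\|p_i-p_j\|\ge\min\{R-r,\ r\chi(z^-),\ r\chi(z^+)\}.$$

*Proof.* Scale so that $r=1$ and $1<R<2$, and suppose that $i$ departs no later than $j$. The distance is constant before and after the transfers, so it attains its minimum $D$ at some time $t^*$. At that time put $a=\|p_j\|$, $b=\|p_i\|\ge a$ and $z=\theta_i-\theta_j$. Then $D^2=(b-a)^2+ab\,\chi(z)^2$, and the Cauchy–Schwarz inequality gives
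$$g^2\le(b-a)^2\Big(1-\frac1{ab}\Big)\ \Longrightarrow\ \chi(z\pm g)\le\chi(z)+|g|\le D. \tag{4}$$
We say that $j$ is *waiting* if it departs strictly after $t^*$.

*Case 1: $b^2\le R$.* Each aircraft is on $\mathcal C_1$ or on its straight segment. At radius $s$ on that segment, the radial speed is $\sqrt{1-s^{-2}}$ and $1-\dot\theta=1-s^{-2}$. Hence $z$ differs from $z^-$ by $g=\int_a^b\sqrt{1-s^{-2}}\,ds$. Since
$$g^2\le(b-a)\int_a^b(1-s^{-2})\,ds=(b-a)^2\Big(1-\frac1{ab}\Big),$$
(4) gives $D\ge\chi(z^-)$.

*Case 2: $j$ is not waiting and $a^2+b^2\ge2R$.* Then $b^2\ge R$, so $\dot\theta_i=1/R$ from $t^*$ on. Thus $z$ differs from $z^+$ by $g=\int_{t^*}^\infty(\dot\theta_j-1/R)\,dt$. If $a^2\ge R$, then $g=0$. Otherwise, with $s_0=\sqrt{a^2-1}$ and $s_1=\sqrt{R-1}$,
$$g=\int_{s_0}^{s_1}\frac{s_1^2-s^2}{R(1+s^2)}\,ds\le\frac{(s_1-s_0)^2(2s_1+s_0)}{3R}\le\frac{2s_1(R-a^2)}{3R}.$$
Put $b_0=\sqrt{2R-a^2}\le b$. Since $a+b_0\le2\sqrt R$, we have $b-a\ge(R-a^2)/\sqrt R$. Moreover, $ab\ge ab_0\ge\sqrt{2R-1}\ge(R+1)/2$. Therefore
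$$\frac{g^2}{(b-a)^2}\le\frac{4(R-1)}{9R}\le\frac{R-1}{R+1}\le1-\frac1{ab}.$$
In both situations (4) gives $D\ge\chi(z^+)$.

*Case 3: $b=R$.* Then $D\ge R-1$ if $j$ is waiting. Otherwise Case 2 applies, because $1+R^2\ge2R$.

*Case 4: $\sqrt R<b<R$, and either $j$ is waiting or $a^2+b^2<2R$.* We show that this remaining case cannot occur. Here $a^2<R$, $\mu_j=1$ and $\mu_i=b^2/R>1$. Just after $t^*$ we have $u_i=2/R>1$, while $u_j=1$ if $j$ is waiting and $u_j=0$ otherwise.

Let $\Delta=p_i-p_j$, which is nonzero since $a<b$. At a minimum $\Delta\cdot(v_i-v_j)=0$, so $v_i-v_j=kJ\Delta$ for some real $k$. The right second derivative of $\|\Delta\|^2/2$ at $t^*$ must be nonnegative, and it equals
$$H=k^2D^2-u_i\,J\Delta\cdot v_i+u_j\,J\Delta\cdot v_j.$$
If $k=0$, then $H=-(u_i-u_j)(\mu_i-\mu_j)<0$.

If $k\neq0$, then $\|v_i\|=\|v_j\|$ gives $J\Delta\cdot(v_i+v_j)=0$, and so $J\Delta\cdot v_i=-J\Delta\cdot v_j=kD^2/2$. It follows that
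$$H=kD^2\Big(k-\frac{u_i+u_j}2\Big),$$
$$\mu_i-\mu_j=\tfrac12J(p_i+p_j)\cdot(v_i-v_j)=\tfrac k2(b^2-a^2).$$
Consequently,
$$k=\frac2R\,\frac{b^2-R}{b^2-a^2}>0.$$
If $j$ is waiting, then $a=1$ and $b<R$ give $k<2/(R+1)<1<(u_i+u_j)/2$. Otherwise $a^2+b^2<2R$ gives $k<1/R=(u_i+u_j)/2$. Thus $H<0$ again, a contradiction. ∎

### C. Protocol design and safety

The aircraft share a clock, and each one knows its own angle. Messages may be relayed over any network, and they may be delayed or lost. As with launch windows in orbital rendezvous, an aircraft that misses an opportunity waits for the next one.

1. Aircraft $1$ sends out the target angles at time $0$. Once aircraft $i$ knows $\theta_i^*$, it begins an outward transfer at the next time $t_i$ with $\Omega t_i\equiv\theta_i^*-\theta_i(0)\pmod{2\pi}$.
2. On reaching $\mathcal C_R$, each aircraft reports to aircraft $1$.
3. At the time $s$ at which aircraft $1$ holds all $n$ reports, it sends out $s$. Once an aircraft knows $s$, it begins an inward transfer at the next time in $s+(2\pi/\Omega)\mathbb Z$.

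Here "next" includes the present instant. Outside its transfers, an aircraft stays on its current circle.

**Theorem III.2.** *Under (2), the protocol has the following properties for every $n$.*

*(i) Whichever messages are lost or delayed, the motion is safe and stays in $r\le\|p\|\le R$.*

*(ii) If every message eventually arrives, the target formation is reached in finite time.*

*(iii) If messages arrive at once, it is reached by the time $\sigma/\Omega+6\sqrt{r(R-r)}$, where $\sigma\in[0,2\pi)$ is the largest residue of $\theta_i^*-\theta_i(0)$ modulo $2\pi$.*

*Conversely, if $n\ge3$ and the annulus has width less than $d$, some target cannot be reached by any safe motion in it.*

*Proof.* After its outward transfer, aircraft $i$ satisfies
$$\theta_i(t)-t/R=\theta_i(0)+\Omega t_i+c\equiv\theta_i^*+c,$$
where $c$ is common to all aircraft. So every pair has $z^-=\theta_i(0)-\theta_j(0)$ and $z^+\equiv\theta_i^*-\theta_j^*$, whichever windows are used. Lemma III.1 gives safety up to the time $s$. This also covers an aircraft that never departs, since up to any given time it moves as if it departed in a later window.

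At the time $s$ all aircraft are on $\mathcal C_R$. An inward transfer begun at $s_i$ ends with $\theta_i(t)-t/r\equiv\theta_i^*-\Omega s_i+c'$, where $c'$ is common and $\Omega s_i\equiv\Omega s$. Hence the final relative angles are the desired ones. Lemma III.1, applied after $(t,\theta)\mapsto(-t,-\theta)$, gives safety from $s$ on. This proves (i) and (ii).

If messages arrive at once, all outward transfers begin by $\sigma/\Omega$, and all inward transfers begin at $s\le\sigma/\Omega+\tau$. This proves (iii).

In an annulus of width less than $d$, two aircraft can never lie on the same ray. Their cyclic order is then invariant, and for $n\ge3$ exchanging two labels changes it. ∎

**Remark III.3.** By adding a common constant to the $\theta_i^*$, we can make $\sigma$ the length of the shortest arc containing all the $\theta_i^*-\theta_i(0)$. Any motion with $\dot\theta_i\in[1/R,1/r]$ then needs time at least $\sigma/\Omega$. This includes the idealized aircraft of [1], which jump between circles and ignore collisions. Without message delays, the protocol is slower than the best such motion by at most $2\tau$.

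For example, take $r=80$ m and $13$ m/s as in [1], with $R=100$ m and $\rho\le50$ m. Then $25$ aircraft can be put in any order within $212$ s while staying $20$ m apart.

## IV. DENSE FORMATIONS

### A. Problem definition

We now allow formations that fill a region of the plane, and we look for a short safe motion between two of them in open airspace. We first reduce this to a problem about points.

A *slide* translates a subset of the points along a segment, by a common vector $q$, while the other points stay fixed. Positions are considered up to a common translation. The aircraft can perform exactly any slide that is orthogonal to their heading.

**Lemma IV.1.** *A parallel formation with heading $\psi$ can perform a slide of length $\ell$ parallel to $Jm(\psi)$ in time at most $2\sqrt{\rho\ell}+\ell$, ending with heading $\psi$. The relative positions pass only through those of the slide.*

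*Proof.* Give one of the two groups the heading $\psi+h(t)$ and the other $\psi-h(t)$. Each group translates rigidly, and their relative velocity is $2\sin h\,Jm(\psi)$. Let $h$ rise at the rate $1/\rho$ to $h_0\le\pi/2$ and return to zero at the same rate. The relative displacement is $4\rho(1-\cos h_0)\ge\rho h_0^2$.

This handles $\ell\le4\rho$ in time $2\rho h_0\le2\sqrt{\rho\ell}$. If $\ell>4\rho$, hold $h=\pi/2$ for an additional time $(\ell-4\rho)/2$. ∎

Changing the direction of the slides by an angle $\alpha$ requires a common turn, which takes time $\rho\alpha$. This suggests two costs. A *plan* is a finite sequence of slides whose vectors $q_k$ are parallel to $m(\phi_k)$, with $\phi_k\in[0,\pi/2]$. Its *weight* and *turning* are
$$W=\sum_k\sqrt{\|q_k\|},\qquad V=\sum_k|\phi_{k+1}-\phi_k|.$$
Reversing a plan preserves both costs. Concatenating two plans adds their costs, with an extra turning of at most $\pi/2$.

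### B. Sorting with bounded turning

Before the main results we need three lemmas on plans. The first one moves all points in one direction by individual amounts.

**Lemma IV.2.** *Let $e=\pm m(\phi)$ with $\phi\in[0,\pi/2]$, and let $s_i\in[0,\ell]$. There is a plan along $e$, of weight at most $5\sqrt\ell$, that moves each point $i$ by $s_ie$. At every moment the partial displacements $\tilde s_i$ satisfy*
$$0\le\tilde s_i\le s_i,\qquad s_i\le s_j\ \Rightarrow\ \tilde s_i\le\tilde s_j. \tag{5}$$

*Proof.* For $k=0,\dots,K$, bring $\tilde s_i$ to the largest multiple of $2^{-k}\ell$ that does not exceed $s_i$. Stage $k$ is a single slide of length $2^{-k}\ell$. Property (5) holds at both ends of the stage, and hence during it.

Then complete the moves with one slide for each distinct value of $s_i$, in decreasing order of that value. This also preserves (5). The total weight is at most $\sqrt\ell\,\big(\sum_{k\ge0}2^{-k/2}+n2^{-K/2}\big)$, which is less than $5\sqrt\ell$ for large $K$. ∎

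In particular, a set of diameter at most $L$ can be *stretched* along $e$ by a factor $\Lambda\ge1$ with weight at most $5\sqrt{\Lambda L}$. Take $s_i=(\Lambda-1)(e\cdot p_i-\min_je\cdot p_j)$. By (5), no distance falls below its initial value.

The next lemma is the core of the construction. Its first step moves points out of their rows in $N$ rounds, each of which needs a turn of only about $1/N$.

**Lemma IV.3.** *Let $d=1/2$, $N\ge2$ and $M=N^3$. Every permutation of the fully occupied grid $\{0,\dots,M-1\}^2$ is realized by a safe plan with $W\le C\sqrt M$ and $V\le C$.*

*Proof.* Call a plan *cheap* if it is safe and satisfies bounds of this form. A concatenation of a bounded number of cheap plans is cheap. Write the coordinates of a grid point in base $N$, with digits $x_0,x_1,x_2$ and $y_0,y_1,y_2$, where $x_0$ and $y_0$ are the least significant.

*Step 1: permutations that change only $x_0$.* Such a permutation acts separately on each *block* of $N$ consecutive points of a row. Use Lemma IV.2 to move each point to the right by $2N\lfloor x/N\rfloor$. This is safe by (5), and consecutive blocks now start $3N$ apart.

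Give each block local coordinates in which it occupies $(0,0),\dots,(N-1,0)$. For $j=0,\dots,N-1$, perform the following round in all blocks simultaneously. In each block, select the point whose destination is $j$, and let $(k,0)$ be its position.

- (a) Slide by $(N,0)$ the points of the block that are at height $0$ and to the right of $k$.
- (b) Slide the selected point by $(N,1/2)$.
- (c) Undo (a).
- (d) Move the selected point left to $(j-N,1/2)$, using Lemma IV.2 with $\ell=3N$.

The value of $k$ depends on the block, but the vectors in (a)–(c) do not. Each of these three operations is therefore one slide of the whole team, and (d) is one application of Lemma IV.2.

Every block stays in its own rectangle $[-N,2N-1]\times[0,1/2]$, and these rectangles are at least $1/2$ apart. It remains to check safety within a block. During (a), (c) and (d), its points lie on two lines at distance $1/2$, and the gaps on each line are at least $1$. During (b), the abscissa of the selected point lies in $[k,k+N]$. Every other point of the block has abscissa at most $k-1$ or at least $k+N+1$.

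After $N$ rounds each block is in the desired order, translated by the common vector $(-N,1/2)$. We then undo the spacing of the blocks.

One round has weight at most $13\sqrt N$ and turning $2\arctan(1/(2N))\le1/N$, and it begins and ends with horizontal slides. All the rounds together have weight at most $13\sqrt M$ and turning at most $1$. The plan is cheap.

*Step 2: exchanging digits.* Consider the shear $x_k\mapsto x_k\pm y_l \pmod N$, which leaves the other digits fixed. In a given row let $c\in\{0,\dots,N-1\}$ be the residue of $\pm y_l$. The points with $x_k+c<N$ must move horizontally by $cN^k$, and the others by $(c-N)N^k$.

Lift the latter points, in all rows, by $(0,1/2)$. All points on one horizontal line now need the same displacement, which lies in $[-M,M]$. Add $M$ to every displacement and apply Lemma IV.2. By (5), each line moves rigidly. Then lower the lifted points. The lifting and lowering are safe, because points in one column belong to different rows. So the shear has a cheap plan, and the same holds with $x$ and $y$ interchanged.

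Three shears act on a pair of digits $(x_k,y_l)$ as
$$(a,b)\mapsto(a+b,b)\mapsto(a+b,-a)\mapsto(b,-a).$$
At most two such exchanges bring any chosen digit to the place of $x_0$, while only permuting the digits and changing their signs modulo $N$. Conjugating by this map and using Step 1, we obtain a cheap plan for every permutation that changes only one digit.

*Step 3: arbitrary permutations.* We recall the Clos–Beneš argument [9]. Given a permutation of a finite product $A\times B$, form a bipartite multigraph on two copies of $B$, with an edge from $b$ to $b'$ for each point $(a,b)\mapsto(a',b')$. This graph is $|A|$-regular. By König's theorem [12], its edges can be colored by $A$ so that the edges at each vertex have distinct colors. Route a point of color $c$ as
$$(a,b)\mapsto(c,b)\mapsto(c,b')\mapsto(a',b').$$
Each of the three stages is a permutation.

Take $A$ to be one digit and $B$ the remaining ones. Apply the same argument to the middle stage, using the same order of digits for every $c$. With six digits, we obtain a product of eleven permutations, each of which changes only one digit. Step 2 completes the proof. ∎

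**Lemma IV.4.** *Any two safe shapes of diameter at most $L$ are joined by a safe plan with $W\le C\sqrt L$ and $V\le C$.*

*Proof.* The claim is invariant under scaling, so let $d=1/2$. Then $L\ge1/2$. Stretch each shape by the factor $4$ along both axes, which makes all distances at least $2$.

Use Lemma IV.2 to round the abscissas up to integers, and then the ordinates. All displacements remain in $[0,1]^2$, so all distances remain at least $2-\sqrt2>1/2$.

After a translation, both shapes lie in the grid of Lemma IV.3 with $N=\lceil(4L+2)^{1/3}\rceil$, for which $M\le64L$. Fill the empty sites with fictitious points and extend the required matching to a permutation. Concatenate the preparation of the first shape, the plan of Lemma IV.3, and the reversed preparation of the second shape. ∎

### C. Parallel formations

**Theorem IV.5.** *There are absolute constants $C_0$ and $C$ with the following property. Let $X$ and $Y$ be safe shapes of diameter at most $L$, and let $C_0L\le w\le\infty$. A parallel formation of shape $X$ can be steered safely to one of shape $Y$ with the same heading, keeping the diameter of the team at most $w$, in a time*
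$$T\le C\big(L+\rho^{2/3}L^{1/3}+\rho L/w\big). \tag{6}$$
*Conversely, suppose that in $X$ one aircraft is directly ahead of another at distance $L$, and that $Y$ exchanges them. Then every motion that makes this change with diameter at most $w$, safe or not, has*
$$T\ge\max\{L,\ \rho^{2/3}L^{1/3},\ \rho L/w\}. \tag{7}$$

*Proof.* Let $\psi_0$ be the heading, and choose the axes so that the lateral direction $e=Jm(\psi_0)$ is $m(\pi/4)$. Let $S$ be the linear stretch along $e$ by a factor $\Lambda\ge1$. We use three sequences of slides:

1. the stretch from $X$ to $SX$;
2. the image under $S$ of the plan of Lemma IV.4;
3. the reverse of the stretch from $Y$ to $SY$.

All three are safe, the second because $S$ does not decrease distances.

The map $S$ sends the direction $\phi\in[0,\pi/2]$ to one whose angle with $e$ is $\arctan(\Lambda^{-1}\tan(\phi-\pi/4))$. This function of $\phi$ is bounded by $1/\Lambda$ and has Lipschitz constant at most $2/\Lambda$. The common turns, including those from and back to $\psi_0$, therefore add up to at most $C/\Lambda$.

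The lengths $\ell_k$ of all the slides satisfy $\sum\sqrt{\ell_k}\le C\sqrt{\Lambda L}$. Hence $\sum\ell_k\le(\sum\sqrt{\ell_k})^2\le C\Lambda L$. The diameter never exceeds $L+\sum\ell_k\le C_0\Lambda L$, which defines $C_0$. By Lemma IV.1,
$$T\le C\big(\rho/\Lambda+\sqrt{\rho\Lambda L}+\Lambda L\big).$$

If $\rho\le L$, take $\Lambda=1$, which gives $T\le CL$. Otherwise take $\Lambda=\min\{(\rho/L)^{1/3},\,w/(C_0L)\}$. The first term is then at most $\rho^{2/3}L^{1/3}+C_0\rho L/w$, and each of the other two is at most $\rho^{2/3}L^{1/3}$. This proves (6).

For (7), call the two aircraft $1$ and $2$, so that $\Delta=p_1-p_2$ goes from $Lm(\psi_0)$ to $-Lm(\psi_0)$. Since $\|\dot\Delta\|\le2$, we have $T\ge L$.

Take the headings to be continuous real functions that start at $\psi_0$. From $|\psi_i-\psi_0|\le t/\rho$ we get $|\dot\Delta\cdot m(\psi_0)|\le t^2/(2\rho^2)$. Thus $2L\le T^3/(6\rho^2)$, which gives the second bound.

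Finally, let $\xi=\Delta\cdot m\big((\psi_1+\psi_2)/2\big)$. The relative velocity is orthogonal to the mean heading, so $|\dot\xi|\le w/\rho$. If $T<\rho$, both headings end at $\psi_0$ as real numbers. Then $\xi$ goes from $L$ to $-L$, and $T\ge2\rho L/w$. If $T\ge\rho$, the third bound follows from $w\ge L$. ∎

### D. Holding patterns

It remains to convert a holding pattern into a parallel formation without losing separation. We release the circles along parallel tangents, beginning with the outermost one.

**Lemma IV.6.** *A holding pattern with radii at most $L$ can be steered safely to a parallel formation in time at most $(5+2\pi)L$.*

*Proof.* By symmetry, let the pattern be counterclockwise and centered at the origin. An aircraft on $\mathcal C_a$ flies straight from the first time $t\ge5(L-a)$ at which it is at $(a,0)$. By the stated time all headings equal $\pi/2$.

Consider two aircraft from the same circle. Their distance is constant unless exactly one has left. If that one is at $(a,s)$ and the other is at $a\,m(\theta)$, the derivative of half their squared distance is $s(1-\cos\theta)\ge0$.

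Now consider radii $a<b$, and put $h=b-a\ge d$. The distance is at least $h$ if the inner aircraft has not left, or if both have left. Otherwise the inner aircraft is at $P=(a,s)$ with $s\ge0$, and the outer one is at $Q=b\,m(\theta)$ with $0<\theta<2\pi$. The outer aircraft has not been at $(b,0)$ since the time $5(L-b)$, and the present time is at least $5(L-a)+s$. Hence
$$b\theta\ge s+5h. \tag{8}$$

If $\theta\ge\pi$, then $\|P-Q\|\ge\|(a,0)-Q\|\ge h$. So let $\theta<\pi$, and suppose that $\|P-Q\|<h$. Then $\|P\|<b+h$, which gives $s^2<4bh<4b^2$. Put $Q'=b\,m(s/b)$. The two components of $P-Q'$ satisfy
$$\big|{-h}+b(1-\cos\tfrac sb)\big|\le h,\qquad 0\le s-b\sin\tfrac sb\le\frac{s^3}{6b^2}\le\frac{4h}3.$$
Thus $\|P-Q'\|\le5h/3$. By (8), $\|Q-Q'\|\ge\frac2\pi(b\theta-s)\ge10h/\pi$. It follows that $\|P-Q\|\ge(10/\pi-5/3)h>h$, a contradiction. ∎

We can now state the main result.

**Theorem IV.7.** *Consider an initial and a final state of $n$ labeled aircraft (1), each a parallel formation or a holding pattern. Suppose that their positions, and the circles of any holding pattern, lie in one disc of radius $L$. Then a safe motion in the plane joins them in time at most $C(L+\rho)$, where $C$ is an absolute constant. In particular, the team stays in a disc of radius $C(L+\rho)$.*

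*Proof.* Lemma IV.6 leads from the initial state to a parallel formation $F$ in time $O(L)$. Apply it also to the final state with all headings reversed, and run that motion backwards. This gives a parallel formation $F'$ from which the final state is reached safely in time $O(L)$. A state that is already parallel needs no conversion. Both $F$ and $F'$ have diameter $O(L)$.

Theorem IV.5 with $w=\infty$ changes the shape of $F$ to that of $F'$ in time $O(L+\rho)$. The result differs from $F'$ only in its heading and by a translation of length $O(L+\rho)$.

Two poses at distance $\ell$ are joined by a left turn, a segment and a left turn of total length at most $\ell+(2+4\pi)\rho$, one of the paths of Dubins [13]. All aircraft apply this same control, which preserves the shape and ends at $F'$. ∎

**Remark IV.8.** The order $L+\rho$ cannot be improved, since crossing the disc takes at least $L$ and reversing a heading takes at least $\pi\rho$.

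**Remark IV.9.** Theorem IV.7 also holds for a team that circulates safely, in one sense, on a convex closed $C^2$ curve in the disc with curvature at most $1/\rho$, such as an ellipse. In place of Lemma IV.6, let all aircraft leave along the tangent at one point, which takes time at most $2\pi L$. The path between two aircraft then has the same length as the convex arc that would have separated them, and pointwise no greater curvature. By Schur's comparison theorem [14], its chord is at least as long.

## V. CONCLUSIONS

Constant-speed aircraft do not need separate altitudes to change between circular, multi-ring and parallel formations. In open airspace the change can be made without giving up any separation, in a time bounded by the size of the formations and the turning radius alone. For parallel formations, rearranging the whole team costs at most a constant factor more than the worst-case exchange of two aircraft. On a single circle, under (2), one spare lane suffices and lost messages only cause waiting.

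The results concern the nominal model (1). The plans of Section IV must be known to all aircraft before they start, their constants have not been optimized, and they switch the turn rate very quickly. Wind, limits on the roll rate, and a version of Theorem IV.7 that tolerates lost messages are not covered here.

## REFERENCES

[1] H. Garcia de Marina, Z. Sun, M. Bronz, and G. Hattenberger, "Circular formation control of fixed-wing UAVs with constant speeds," arXiv:1703.07736, 2017.

[2] E. W. Justh and P. S. Krishnaprasad, "Equilibria and steering laws for planar formations," *Systems & Control Letters*, vol. 52, no. 1, pp. 25–38, 2004.

[3] R. Sepulchre, D. A. Paley, and N. E. Leonard, "Stabilization of planar collective motion: All-to-all communication," *IEEE Transactions on Automatic Control*, vol. 52, no. 5, pp. 811–824, 2007.

[4] D. Vela Calcerrada, J. Bautista Villar, J. Hinojosa Hidalgo, and H. García de Marina, "Distributed guidance for the coordination of fixed-wing drones on elliptic paths," arXiv:2612.40599.

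[5] J. Bautista and H. Garcia de Marina, "Behavioral-based circular formation control for robot swarms," arXiv:2309.09101, 2023.

[6] M. Feurgard, G. Hattenberger, N. Durand, and S. Lacroix, "Safe and wind-aware synchronous path planning for a fleet of fixed-wing constant speed aircraft," arXiv:2603.21789, 2026.

[7] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM Journal on Computing*, vol. 48, no. 6, 2019; arXiv:1801.01689.

[8] R. Chinta, S. D. Han, and J. Yu, "Coordinating the motion of labeled discs with optimality guarantees under extreme density," arXiv:1807.03347, 2018.

[9] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[10] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

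[11] A. W. Paeth, "A fast algorithm for general raster rotation," in *Proc. Graphics Interface*, 1986, pp. 77–81.

[12] D. König, "Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre," *Mathematische Annalen*, vol. 77, pp. 453–465, 1916.

[13] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *American Journal of Mathematics*, vol. 79, no. 3, pp. 497–516, 1957.

[14] S. S. Chern, "Curves and surfaces in Euclidean space," in *Studies in Global Geometry and Analysis*. Mathematical Association of America, 1967, pp. 16–56.
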